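# A Strassen Theorem for the Conditional Average Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which joint distributions of a random level in $(0,1]$ and the conditional Average Value-at-Risk at that level can occur when the law of an integrable payoff is fixed and the information is arbitrary. The answer consists of two families of stop-loss inequalities, one of which involves an auxiliary variable. If the level is constant, or comonotone with the value, a monotone iteration computes this variable. At level one the criterion is Strassen's theorem.

At a constant level, and for atomless laws with connected support, we derive a sharp multistage maximal inequality. It gives the exact extent to which information can raise the Average Value-at-Risk in every scenario simultaneously. On two-stage trees with equally likely nodes, the problem at a constant level is solved by a forward recursion. With arbitrary node probabilities it is NP-hard.

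*Keywords:* Average Value-at-Risk, random level, time consistency, convex order, scenario trees
*2020 MSC:* 60E15, 60G42, 90C15, 91G70

## 1. Introduction

Information changes the Average Value-at-Risk (AV@R) in a way that has no counterpart for the expectation. Artzner et al. [ADE+07] exhibit a payoff whose AV@R is $-1$ today and $+1$ in every scenario tomorrow. Pflug and Pichler [PP] (cf. also [PP16]) resolve this conflict by making the level random. At a constant level they record the bounds

$$\mathrm{AV@R}_\alpha(Y)\le \mathbb E\,\mathrm{AV@R}_\alpha(Y|\mathcal F)\le \mathbb EY .$$

This leaves a basic question open. *Given the law of $Y$, what can the distribution of $\mathrm{AV@R}_\alpha(Y|\mathcal F)$ be?* In particular, how large can the discrepancy in the example become?

For conditional expectations the answer is the convex order, by Strassen's theorem [Str65]. For conditional quantiles it is an interval in the first stochastic order, as shown by Benoît and Dubra [BD11], Yang and Zentefis [YZ24], and Kolotilin and Wolitzky [KW24]. The last paper notes that no analogue is known for the statistics between median and mean which are defined by a moment condition. The AV@R has a further difficulty, since it is not defined by any such condition: merging two scenarios with equal AV@R may change it. This is the source of its time inconsistency (cf. [Web06]).

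The closest work on the AV@R known to us is by Chen [Che26]. For finitely many states and actions he refines signals according to the active affine piece of the AV@R and obtains a linear program for optimal persuasion. Liu [Liu26] uses the decomposition of [PP16] in a persuasion model. Here we describe the attainable distributions themselves, for every integrable law and at random level.

Two ideas are borrowed. Carrying the Value-at-Risk along with the AV@R underlies both [FZ16] and [Che26]. The construction in Lemma 2 is the shadow of an atom from [BJ16, NS18].

Section 2 fixes the notation, and Section 3 provides a coupling lemma. Section 4 contains the characterization, which Section 5 makes explicit for comonotone levels. Section 6 treats the optimal levels of the nested decomposition. Several stages are the subject of Section 7, and scenario trees of Section 8.

## 2. The Average Value-at-Risk and Its Profiles

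For a finite measure $\nu$ on $\mathbb R$ we write $|\nu|$ for its mass and $G_\nu$ for its left-continuous quantile function. Let $\nu$ be a probability with finite mean and $0<a\le1$. The *lower part* $\ell_a(\nu)$ is the image of Lebesgue measure on $(0,a)$ under $G_\nu$, and $\nu-\ell_a(\nu)$ is the *upper part*. We use the standard representations (cf. [RU02], [PP, Section 2])

$$
\begin{aligned}
L(a,\nu):=a\,\mathrm{AV@R}_a(\nu)&=\int_0^aG_\nu=\min\Big\{\int y\,\mathrm d\ell:\ 0\le\ell\le\nu,\ |\ell|=a\Big\}\\
&=\sup_{q\in\mathbb R}\Big(aq-\int(q-y)^+\mathrm d\nu\Big).
\end{aligned}\tag{1}
$$

The only minimizer is $\ell_a(\nu)$. With the Wasserstein distance $W_1$, the function $L$ is jointly continuous and $1$-Lipschitz in $\nu$. It is also monotone in the stochastic order.

Write $\alpha\lhd\mathcal F$ if $\alpha$ is $\mathcal F$-measurable. For such a level, $\mathrm{AV@R}_\alpha(Y|\mathcal F)=L(\alpha,\nu)/\alpha$, where $\nu$ is the conditional law of $Y$ given $\mathcal F$.

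Throughout, $\mu$ is a probability with finite mean, $G:=G_\mu$, and, unless stated otherwise, $Y\sim\mu$. We put

$$C(x,k):=\mathbb E\big[(Y-k)^+\mathbb 1_{\{Y\le x\}}\big],\qquad k\in\mathbb R,\ x\in(-\infty,\infty],\tag{2}$$

and adopt the convention $0\cdot\infty=0$.

**Definition 1.** A *profile* is a pair of random variables $(\alpha,R)$ with $0<\alpha\le1$ and $\mathbb E\,\alpha|R|<\infty$. It is *attainable* if some probability space carries $Y\sim\mu$, a sigma algebra $\mathcal F$ and a copy $(\alpha,R)\lhd\mathcal F$ of the pair such that

$$\mathrm{AV@R}_\alpha(Y|\mathcal F)=R\quad\text{a.s.}$$

It is *supportable* if this holds with $\ge$ in place of $=$.

Only the law of the profile matters, and we extend probability spaces whenever necessary. The integrability requirement is automatic for an actual conditional AV@R, as $|L(\alpha,\nu)|\le\mathbb E[\,|Y|\,|\mathcal F]$.

## 3. Couplings Below a Ceiling

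We need a version of Strassen's theorem in which the outcome has to stay below a random bound.

**Lemma 2.** *Let $H$ be nondecreasing and integrable on $(0,w)$. Let $w_i>0$ with $\sum_{i=1}^nw_i=w$, let $m_i\in\mathbb R$, and let $0\le u_1\le\dots\le u_n\le w$. Suppose that*

$$\sum_{i\le j}w_i(m_i-k)^+\le\int_0^{u_j}(H-k)^+\qquad\text{for all }j\text{ and }k.\tag{3}$$

*Then $(0,w]$ has a partition into sets $B_i\subset(0,u_i]$ of measure $w_i$ with $\int_{B_i}H\ge w_im_i$.*

*Proof.* Letting $k\to-\infty$ shows that $\sum_{i\le j}w_i\le u_j$. The mean of $H$ over $(u_1-w_1,u_1]$ is at least $m_1$. To see this, use (3) with $j=1$ and $k=H(u_1-w_1)$, or let $k\to-\infty$ if $u_1=w_1$. This settles the case $n=1$.

For $n\ge2$, let $s\ge0$ be smallest such that the mean over $B_1:=(s,s+w_1]$ is at least $m_1$. Then $B_1\subset(0,u_1]$, and the mean equals $m_1$ if $s>0$. Fix $j\ge2$ and put

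$$f(k):=\sum_{i=2}^jw_i(m_i-k)^+-\int_{(0,u_j]\setminus B_1}(H-k)^+ .$$

By (3), $f(k)\le\int_{B_1}(H-k)^+-w_1(m_1-k)^+$. Let $k_0\le k_1$ be the infimum and supremum of $H$ on the interior of $B_1$. Then $f\le0$ for $k\ge k_1$, and $f(k)\to0$ as $k\to\infty$.

If $s>0$, the same bound gives $f\le0$ for $k\le k_0$. On $(k_0,k_1)$ the integral in $f$ is affine in $k$, so $f$ is convex there. Hence $f\le0$ everywhere.

If $s=0$, then $k_1$ is finite, and on $(-\infty,k_1)$ the slope of $f$ is at least $u_j-w_1-\sum_{i=2}^jw_i\ge0$. Again $f\le0$ everywhere.

Delete $B_1$ and close the gap. Then (3) holds for the indices $2,\dots,n$ with ceilings $u_j-w_1$, and induction completes the proof. □

**Lemma 3.** *Let $m$ be an integrable random variable, and let $Q$ take values in $(-\infty,\infty]$. Suppose that*

$$\mathbb E\big[(m-k)^+\mathbb 1_{\{Q\le x\}}\big]\le C(x,k)\qquad\text{for all }x\le\infty\text{ and }k.\tag{4}$$

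*Then there is $Y\sim\mu$ with $Y\le Q$ and $\mathbb E[Y|m,Q]\ge m$.*

*Proof.* Suppose first that $(m,Q)$ takes finitely many values $(m_i,x_i)$, with probabilities $w_i$ and $x_1\le\dots\le x_n$. Apply Lemma 2 with $H=G$ and $u_i=\mu(-\infty,x_i]$. On the $i$-th event let $Y$ be the image under $G$ of a uniform point of $B_i$.

In general, let $Q_n$ be $Q$ rounded up to the grid $\{j2^{-n}:|j|\le n2^n\}\cup\{\infty\}$. Choose finite sigma algebras $\mathcal P_n\uparrow\sigma(m,Q)$ with $Q_n\lhd\mathcal P_n$, and put $m_n=\mathbb E[m|\mathcal P_n]$. By Jensen's inequality and $Q_n\ge Q$, the pair $(m_n,Q_n)$ satisfies (4). Let $Y_n$ be given by the finite case.

The laws of $(m_n,Q_n,Y_n)$ are tight, and $(m_n,Q_n)\to(m,Q)$ almost surely. Any limit law satisfies $Y\le Q$. By uniform integrability it also satisfies $\mathbb E[(Y-m)f(m,Q)]\ge0$ for all bounded continuous $f\ge0$. □

## 4. The Distribution of the Conditional Average Value-at-Risk

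The next theorem separates the problem into two parts. One condition prevents the values from being too high, the other prevents them from being too low, and there is no further obstruction.

**Theorem 4 (Characterization).** *Let $(\alpha,R)$ be a profile.*

(i) *It is supportable if and only if there is a random variable $Q$ with values in $(-\infty,\infty]$, defined jointly with $(\alpha,R)$, such that*

$$\mathbb E\Big[\big(\alpha(R-k)^++(1-\alpha)(Q-k)^+\big)\mathbb 1_{\{Q\le x\}}\Big]\le C(x,k)\quad\text{for all }x\le\infty\text{ and }k.\tag{5}$$

(ii) *It is attainable if and only if it is supportable and*

$$\mathbb E\,\alpha(k-R)^+\le\mathbb E(k-Y)^+\qquad\text{for all }k.\tag{6}$$

*Remark 5.* For $\alpha\equiv1$ one may take $Q\equiv\infty$. Conditions (5) and (6) then say that $R$ precedes $Y$ in the convex order.

*Proof of Theorem 4 (i).* Let the profile be supportable. Let $\nu$ be the conditional law of $Y$, and put $\ell=\ell_\alpha(\nu)$. Given $\mathcal F$, draw $Q$ from $(\nu-\ell)/(1-\alpha)$, and put $Q=\infty$ on $\{\alpha=1\}$. The measure $\ell$ is carried by $(-\infty,Q]$ and has barycenter at least $R$. Therefore

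$$\alpha(R-k)^+\mathbb 1_{\{Q\le x\}}\le\int_{(-\infty,x]}(y-k)^+\mathrm d\ell$$

by Jensen's inequality, while

$$\mathbb E\big[(1-\alpha)(Q-k)^+\mathbb 1_{\{Q\le x\}}\big|\mathcal F\big]=\int_{(-\infty,x]}(y-k)^+\mathrm d(\nu-\ell).$$

Adding and taking expectations gives (5).

Conversely, assume (5). The choice $x=\infty$ shows that $(1-\alpha)Q^+$ is integrable. Letting $k\to-\infty$ gives $\mathbb P(Q\le x)\le\mu(-\infty,x]$, so $Q^-$ is integrable too. Thus $m:=\alpha R+(1-\alpha)Q$ is integrable, and it satisfies (4) by convexity.

Take $Y$ from Lemma 3, conditionally independent of $(\alpha,R)$ given $(m,Q)$, and let $\mathcal F=\sigma(\alpha,R,Q)$. On $\{\alpha<1\}$, (1) and $Y\le Q$ give

$$\alpha\,\mathrm{AV@R}_\alpha(Y|\mathcal F)\ge\alpha Q-\mathbb E[Q-Y|\mathcal F]\ge m-(1-\alpha)Q=\alpha R .$$

On $\{\alpha=1\}$ we have $\mathbb E[Y|\mathcal F]\ge m=R$. □

*Proof of Theorem 4 (ii).* Necessity of (6) follows from $\alpha(k-R)^+\le\int(k-y)^+\mathrm d\ell$. For sufficiency we minimize the slack.

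Consider all laws of triples $(\alpha,R,\nu)$ in which $(\alpha,R)$ has the prescribed law and $\nu$ is a random probability with

$$\mathbb E\nu=\mu,\qquad S:=L(\alpha,\nu)-\alpha R\ge0 .$$

This set is nonempty and weakly closed when $\nu$ carries the $W_1$ topology. It is tight as well. Indeed, some continuous superlinear $\psi\ge0$ is $\mu$-integrable, the sets $\{\nu:\int\psi\,\mathrm d\nu\le M\}$ are $W_1$-compact, and Markov's inequality applies.

Let $\varphi(s)=\sqrt{1+s^2}-1$. The finite, lower semicontinuous functional $\mathbb E\varphi(S)$ has a minimizer, which we fix. It suffices to show $S=0$, since we can then draw $Y$ from $\nu$. Suppose that $\mathbb P(S>0)>0$, and put

$$\ell=\ell_\alpha(\nu),\qquad\rho:=\mathbb E\big[\mathbb 1_{\{S>0\}}\ell\big]\le\mu .$$

We claim that no $k$ satisfies both $\rho(k,\infty)>0$ and $(\mu-\rho)(-\infty,k)>0$. Otherwise there are $\delta>0$ and $K>|k|$ such that the random measures

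$$\gamma:=\mathbb 1_{\{S\ge\delta\}}\,\ell|_{(k,K]},\qquad\beta:=\big(\nu-\mathbb 1_{\{S>0\}}\ell\big)\big|_{[-K,k)}$$

have nonzero expectations $\bar\gamma$ and $\bar\beta$. For $0<\varepsilon\le1$ define

$$\nu_\varepsilon:=\nu+\varepsilon\big(|\gamma|\bar\beta-|\bar\beta|\gamma\big)+\varepsilon\big(|\beta|\bar\gamma-|\bar\gamma|\beta\big).$$

This is a random probability with $\mathbb E\nu_\varepsilon=\mu$ and $W_1(\nu_\varepsilon,\nu)\le2K\varepsilon$. Its slack $S_\varepsilon$ thus satisfies $|S_\varepsilon-S|\le2K\varepsilon$.

On $\{S<\delta\}$ mass only moves upwards, so $S_\varepsilon\ge S$. Hence $\nu_\varepsilon$ is feasible once $2K\varepsilon\le\delta/2$.

On $\{S>0\}$ the measure $\ell+\varepsilon(|\gamma|\bar\beta-|\bar\beta|\gamma)$ has mass $\alpha$ and lies between $0$ and $\nu_\varepsilon$. By (1), $S_\varepsilon\le S-\varepsilon\kappa|\gamma|$ there, where $\kappa:=\int(k-y)\,\mathrm d\bar\beta>0$. Consequently

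$$\mathbb E\varphi(S_\varepsilon)\le\mathbb E\varphi(S)-\varepsilon\kappa|\bar\gamma|\,\varphi'(\delta/2)+\varphi(2K\varepsilon).$$

The last term is $O(\varepsilon^2)$. This contradicts minimality and proves the claim.

Let $k^*$ be the supremum of the support of $\rho$. By the claim, $\rho=\mu$ on $(-\infty,k^*)$. If $k^*$ is finite, then

$$\mathbb E(k^*-Y)^+=\int(k^*-y)\,\mathrm d\rho=\mathbb E\big[\mathbb 1_{\{S>0\}}\big(\alpha(k^*-R)-S\big)\big]<\mathbb E\,\alpha(k^*-R)^+,$$

contrary to (6). If $k^*=\infty$, then $\rho=\mu$, so $\alpha=1$ and $S>0$ almost surely. This gives $\mathbb ER<\mathbb EY$, which contradicts (6) as $k\to\infty$. □

*Remark 6.* The perturbation $\nu_\varepsilon$ is a function of $(\alpha,R,\nu)$, so it introduces no new scenarios. Part (ii) therefore remains valid, with the same proof, if $\mathcal F$ must be generated by finitely many events with prescribed probabilities, levels and values.

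## 5. Comonotone Profiles

We now remove the quantifier over $Q$. Let $(\alpha,R)=(a(U),r(U))$, where $U$ is uniform on $(0,1)$ and $a,r$ are nondecreasing. Every profile with constant level has this form.

For nondecreasing $q:(0,1)\to(-\infty,\infty]$ define

$$
\begin{aligned}
J_q(t,k)&:=\int_0^t\big(a(r-k)^++(1-a)(q-k)^+\big)\,\mathrm ds,\\
(\Phi q)(t)&:=\inf\{x\in\mathbb R:\ J_q(t,k)\le C(x,k)\text{ for all }k\},
\end{aligned}\tag{7}
$$

with $\inf\emptyset=\infty$. The function $\Phi q$ is nondecreasing, and $\Phi$ preserves order. Letting $k\to-\infty$ shows that $\Phi q\ge G$. A finite infimum in (7) is attained, because $C$ is right-continuous in $x$. Hence the iterates

$$q_0:=G,\qquad q_{n+1}:=\Phi q_n$$

increase to a limit $q^*$, which depends only on $\mu$, $a$ and $r$.

**Theorem 7 (Explicit criterion).** *A comonotone profile is supportable if and only if*

$$\mathbb E\big[\alpha(R-k)^++(1-\alpha)(q^*(U)-k)^+\big]\le\mathbb E(Y-k)^+\qquad\text{for all }k.\tag{8}$$

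*It is attainable if and only if (6) and (8) hold.*

*Proof.* If $q^*(t)<\infty$, then $J_{q_n}(t,k)\le C(q_{n+1}(t),k)\le C(q^*(t),k)$. By monotone convergence, $q=q^*$ satisfies

$$J_q(t,k)\le C(q(t),k)\qquad\text{for all }k\tag{9}$$

at each such $t$. This gives (5) for $Q=q^*(U)$ and every finite $x$. The case $x=\infty$ is (8), so (8) is sufficient.

Conversely, let $Q$ satisfy (5). Let $\eta$ be the law of $Q$ under $(1-\alpha)\,\mathrm d\mathbb P$, and put $b(t)=\int_0^t(1-a)$. Define $q(t)=G_\eta(b(t))$ if $a(t)<1$, and $q(t)=\infty$ otherwise. By substitution,

$$\int_0^t(1-a)(q-k)^+=\int_0^{b(t)}(G_\eta-k)^+ .$$

We show that (9) holds for all $t$. If $q(t)=\infty$, it follows from (5) with $x=\infty$. Otherwise let $N=\{Q\le q(t)\}$. The last display is then at most $\mathbb E[(1-\alpha)(Q-k)^+\mathbb 1_N]$. As $1-a$ is nonincreasing,

$$b(\mathbb P(N))\ge\mathbb E[(1-\alpha)\mathbb 1_N]\ge b(t).$$

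Since $b$ is strictly increasing on $[0,t]$, we obtain $\mathbb P(N)\ge t$. The function $a(r-k)^+$ is nonnegative and nondecreasing, so

$$\int_0^ta(r-k)^+\le\mathbb E[\alpha(R-k)^+\mathbb 1_N].$$

Now (9) follows from (5) with $x=q(t)$.

Thus $G\le\Phi q\le q$, and $q^*\le q$ by induction. Therefore $J_{q^*}(t,k)\le C(\infty,k)$ for all $t<1$, which is (8). The last assertion is Theorem 4 (ii). □

**Example 8.** Let $\mu$ be uniform on $[0,1]$, and let $\alpha\in(0,1)$ be constant. *The uniform law on $[c,d]$, $c\le d$, is the law of a conditional $\mathrm{AV@R}_\alpha$ if and only if*

$$c\ge0,\qquad c+d\ge\alpha,\qquad c+\alpha d\le\alpha .$$

Here $r(t)=c+(d-c)t$. By convex conjugation, (6) says that $\alpha\int_0^tr\ge\int_0^{\alpha t}G$ for all $t\le1$. This is equivalent to the first two conditions. With $\sigma:=(1+\alpha(d-c))/(1+\alpha)$, the third condition reads $c+\sigma\le1$.

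If the profile is supportable, then $t\le q^*(t)\le1$ by (8) with $k=1$. Taking $k=q^*(t)-t$ in (9) yields

$$\int_0^t\big(\alpha r+(1-\alpha)q^*\big)\le t\,q^*(t)-t^2/2 .$$

The function $c+\sigma t$ satisfies this relation with equality. The bounded difference $\Delta(t)=c+\sigma t-q^*(t)$ therefore obeys $\Delta\le(1-\alpha)\sup\Delta^+$. Hence $\Delta\le0$, and $c+\sigma\le1$.

Conversely, assume the three conditions. Given $U$, let $Y'$ equal $c+\sigma U$ with probability $\sigma$, and $c-(1-\sigma)U$ otherwise. Its conditional AV@R is $r(U)$, and $Y'+1-c-\sigma$ has law $\mu$. So the profile is supportable, and attainable by Theorem 4 (ii).

## 6. Composition at the Optimal Level

Fix $\alpha_0\in(0,1)$. The nested decomposition [PP, Theorem 10] expresses $\alpha_0\mathrm{AV@R}_{\alpha_0}(Y)$ as the minimum of $\mathbb E[\alpha\,\mathrm{AV@R}_\alpha(Y|\mathcal F)]$ over levels $\alpha\lhd\mathcal F$ with $\mathbb E\alpha=\alpha_0$. Call a minimizing level *optimal*. For these levels the criterion is explicit without comonotonicity.

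**Proposition 9.** *A profile is attainable with $\alpha$ optimal if and only if $\mathbb E\alpha=\alpha_0$ and the law of $R$ under $(\alpha/\alpha_0)\,\mathrm d\mathbb P$ precedes $\ell_{\alpha_0}(\mu)/\alpha_0$ in the convex order.*

*Proof.* If $\alpha$ is optimal, then $\mathbb E\,\ell_\alpha(\nu)$ is a minimizer in (1) for $(\alpha_0,\mu)$. It thus equals $\ell_{\alpha_0}(\mu)$, and Jensen's inequality gives the convex order.

Conversely, Strassen's theorem provides probabilities $\kappa_r$ with mean $r$ such that $\mathbb E[\alpha\kappa_R]=\ell_{\alpha_0}(\mu)$. Take

$$\nu=\alpha\kappa_R+(1-\alpha)\,\frac{\mu-\ell_{\alpha_0}(\mu)}{1-\alpha_0}.$$

Then $\mathbb E\nu=\mu$, and the lower part of $\nu$ is $\alpha\kappa_R$. □

*Remark 10.* It is asked in [PP, Section 5] whether $\mathrm{AV@R}_{\alpha_0}(Y)=\mathrm{AV@R}_{\tilde\alpha}(R)$ for some $\tilde\alpha$ when the inner level is optimal. This fails for suitable information whenever $\ell_{\alpha_0}(\mu)$ is not a point mass.

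Indeed, let $r_1<r_2$ be the means of the two halves of $\ell_{\alpha_0}(\mu)$, and let $0<\varepsilon\le1-\alpha_0$. Give $r_1$ probability $(1+\varepsilon)/2$ and level $\alpha_0/(1+\varepsilon)$. Give $r_2$ probability $(1-\varepsilon)/2$ and level $\alpha_0/(1-\varepsilon)$. Proposition 9 applies, and for every $\tilde\alpha$,

$$\mathrm{AV@R}_{\tilde\alpha}(R)\le\mathbb ER<\tfrac12(r_1+r_2)=\mathrm{AV@R}_{\alpha_0}(Y).$$

## 7. Application to Multistage Evaluations

In this section $\alpha\in(0,1)$ is constant and the horizon $T\ge1$ is finite. By [PP, Corollary 11], $\mathrm{AV@R}_\alpha(Y|\mathcal F_t)$ is a submartingale. If the law of $Y$ is left free, this is the only restriction on bounded processes.

**Proposition 11.** *Let $(R_t)_{t=0}^T$ be a bounded submartingale for $(\mathcal F_t)$. Then there are a bounded $Y$ and a filtration $\mathcal G_t\supset\mathcal F_t$ with $\mathrm{AV@R}_\alpha(Y|\mathcal G_t)=R_t$ for all $t$.*

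*Proof.* Let $K>0$ bound $d_t:=\mathbb E[R_{t+1}-R_t|\mathcal F_t]$. Obtain $\mathcal G_t$ by adjoining one independent uniform variable per stage. Use these to build a walk $S$ with $S_0=0$ that moves by $\pm1$ with conditional probability $d_t/(2K)$ each, and otherwise stays. Then $S_t$ and $M_t:=R_t-KS_t^2$ are martingales.

Put $\varepsilon=\min\{\alpha/2,1-\alpha\}/(2T)$ and $h=2\alpha K/\varepsilon$. For a constant $b$ and a bounded $W\lhd\mathcal G_T$ with $W\le-hT$, let $Y-b$ have the following law given $\mathcal G_T$:

| value | probability |
|---|---|
| $W$ | $\alpha/2$ |
| $-hT$ | $\alpha/2-\varepsilon(T+S_T)$ |
| $(j+\frac12)h$ for $-T\le j<T$ | $\varepsilon$ each |
| $hT$ | $1-\alpha-\varepsilon(T-S_T)$ |

Given $\mathcal G_t$, the lower part consists of the first two rows and the points with $j<S_t$. Since $\sum_{-T\le j<S_t}(j+\frac12)=(S_t^2-T^2)/2$,

$$\mathrm{AV@R}_\alpha(Y|\mathcal G_t)=b+\tfrac12\mathbb E[W|\mathcal G_t]+KS_t^2+N_t .$$

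Here $N_t$ is a fixed affine function of $S_t$, independent of $b$ and $W$. Choose $W=2(M_T-N_T-b)$, with $b$ so large that $W\le-hT$. The right-hand side becomes $M_t+KS_t^2=R_t$. □

### A maximal inequality

We return to a fixed law $\mu$. Assume that it is atomless and that its support is an interval with $c$ in its interior. Put $p=\mu(c,\infty)$, and order the gains and losses relative to $c$ by size:

$$g(s)=G(1-p+s)-c\quad(0\le s<p),\qquad l(z)=c-G(1-p-z)\quad(0\le z<1-p).$$

For $z\ge1-p$ extend $l$ by its limit, which may be infinite. Consider the equation

$$D'(s)=\frac{\alpha\,g(s)}{(1-\alpha)\,g(s)+l(D(s))},\qquad D(0)=0 .\tag{10}$$

Its right-hand side is bounded by $\alpha/(1-\alpha)$, continuous for $0<s<p$, and nonincreasing in $D$. There is thus exactly one absolutely continuous solution on $[0,p]$.

**Theorem 12 (Sharp maximal inequality).** *Under these assumptions, every filtration satisfies*

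$$\mathbb P\Big(\max_{t\le T}\mathrm{AV@R}_\alpha(Y|\mathcal F_t)\ge c\Big)\le\pi(c):=\min\{1,\ p+D(p)\}.$$

*Equality is attained with a single sigma algebra.*

This is a counterpart of the martingale bound of Blackwell and Dubins [BD63]. The optimal information pools nested pairs of outcomes, a pattern known from [BJ16] and [KCW25].

*Proof.* Let $s_1=\sup\{s\le p:D(s)<1-p\}$. For $s<s_1$, pool the outcomes $c+g(s)$ and $c-l(D(s))$ with weights $\mathrm ds$ and $D'(s)\,\mathrm ds$. Reveal all other outcomes. In each pool the loss has conditional probability $\alpha g/(g+l)$, so the conditional AV@R equals $c$. The value $c$ is therefore reached with probability $p+D(s_1)=\pi(c)$.

For the upper bound we may assume $c=0$ and $D(p)<1-p$. Stop when the conditional AV@R first reaches $0$, or at $T$. This reduces the problem to one sigma algebra $\mathcal F$ and the event $B=\{R\ge0\}$, where $R=\mathrm{AV@R}_\alpha(Y|\mathcal F)$.

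Take $Q$ from the proof of Theorem 4 (i). Then $Q\ge R$, and the law of $Q$ is bounded by $\mu/(1-\alpha)$. Hence $M(s):=\mathbb P(B,\ Q\le g(s))$ is Lipschitz, with $M(0)=0$ and $M(p-)=\mathbb P(B)$. Write $\lambda(s)=l(D(s))$, which is positive for $s>0$. Inequality (5) with $x=g(s)$ and $k=-\lambda(s)$ gives

$$\lambda(s)M(s)+(1-\alpha)\int_0^sg\,\mathrm dM\le C(g(s),-\lambda(s)).$$

Put $M^*(s)=s+D(s)$. By (10), $g-\lambda D'=(1-\alpha)g(1+D')$, and so

$$C(g(s),-\lambda(s))=\lambda(s)M^*(s)+\int_0^s(g-\lambda D')=\lambda(s)M^*(s)+(1-\alpha)\int_0^sg\,\mathrm dM^* .$$

Subtract and integrate by parts. For $\Delta=M-M^*$ this yields

$$\big(\lambda(s)+(1-\alpha)g(s)\big)\Delta(s)\le(1-\alpha)\int_0^s\Delta\,\mathrm dg .$$

Suppose that $\Delta$ has a positive maximum over some interval $[0,s_0]$, $s_0<p$, attained at $s$. The right-hand side is then at most $(1-\alpha)g(s)\Delta(s)$, which contradicts $\lambda(s)>0$. Thus $\Delta\le0$, and $\mathbb P(B)\le p+D(p)$. □

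### The size of the discrepancy

Let $c_\alpha$ be the supremum of the constants $c$ such that $\mathrm{AV@R}_\alpha(Y|\mathcal F)\ge c$ almost surely for some $\mathcal F$. For a constant value $c$, condition (6) reads $c\ge\mathrm{AV@R}_\alpha(Y)$. By Theorem 4, every constant in $[\mathrm{AV@R}_\alpha(Y),c_\alpha)$ is therefore itself a conditional AV@R. The length of this interval measures the effect found in [ADE+07].

**Corollary 13.** *Let $\mu$ be atomless with an interval as its support. Then $c_\alpha=\sup\{c:\pi(c)=1\}$. If the support is unbounded below, then*

$$\mathbb E\big[Y\mathbb 1_{\{Y<c_\alpha\}}\big]\sim\alpha\,c_\alpha\qquad(\alpha\to0).$$

*Proof.* The first assertion is immediate from Theorem 12. If $\mathrm{AV@R}_\alpha(Y|\mathcal F)\ge c$, then $\mathbb P(Y<c|\mathcal F)\le\alpha$. Hence $c_\alpha\le G(\alpha)$, which tends to $-\infty$.

Fix $c<0$ in the interior of the support, and put $D_1=D(s_1)$. Integrate the identity $l(D)D'=g\,(\alpha-(1-\alpha)D')$ over $(0,s_1)$. The last factor lies in $[0,\alpha]$, so

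$$\Big|\int_{1-p-D_1}^{1-p}G-\alpha c\,(s_1+D_1)\Big|\le\alpha\,\mathbb E|Y| .$$

For $c<c_\alpha$ we have $D_1=1-p$, and thus $\mathbb E[-Y\mathbb 1_{\{Y<c\}}]\le\alpha(|c|+\mathbb E|Y|)$. For $c>c_\alpha$ we have $s_1=p$, and thus $\mathbb E[-Y\mathbb 1_{\{Y<c\}}]\ge\alpha(p|c|-\mathbb E|Y|)$. Let $c\to c_\alpha$, and then $\alpha\to0$. □

**Example 14.**

(i) For the uniform law on $[0,1]$, (10) is solved by $D(s)=\alpha s$ as long as $D\le c$. Hence $\pi(c)=\min\{1,(1+\alpha)(1-c)\}$. Information can raise the AV@R from $\alpha/2$ to $\alpha/(1+\alpha)$ in every scenario, and no further.

(ii) For a normal law, Corollary 13 gives $\mathbb P(Y<c_\alpha)\sim\alpha$, whereas $\mathbb P(Y<\mathrm{AV@R}_\alpha(Y))\sim\alpha/e$. Asymptotically, information can remove the entire margin between the AV@R and the Value-at-Risk.

(iii) In Corollary 13, let the lower tail be regularly varying with index $-\theta$, $\theta>1$. Karamata's theorem gives $c_\alpha/G(\alpha)\to(\theta/(\theta-1))^{1/\theta}$, whereas $\mathrm{AV@R}_\alpha(Y)/G(\alpha)\to\theta/(\theta-1)$.

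## 8. Algorithm for Scenario Trees

So far the sigma algebra could be finer than the one generated by the profile. On a tree the nodes are prescribed. Given probabilities $w_i>0$, levels $a_i\in(0,1]$ and values $r_i$, call the tree *realizable* if there are probabilities $\nu_i$ with

$$\mu=\sum_{i=1}^nw_i\nu_i,\qquad\mathrm{AV@R}_{a_i}(\nu_i)=r_i .$$

**Algorithm 1** (for $w_i=1/n$, $a_1\le\dots\le a_n$ and $r_1\le\dots\le r_n$).

**Step 0.** Reject if (6) fails. Put $b_i=(1-a_i)/n$ and $u_0=b_0=0$.

**Step 1.** For $j=1,\dots,n$, let $u_j$ be the smallest $u\in[u_{j-1}+b_{j-1},\,1-b_j]$ such that

$$\frac1n\sum_{i\le j}a_i(r_i-k)^++\sum_{i<j}\int_{u_i}^{u_i+b_i}(G-k)^+\le\int_0^u(G-k)^+\quad\text{for all }k.\tag{11}$$

Reject if there is no such $u$.

**Step 2.** Accept.

**Theorem 15.**

(i) *For equally likely nodes with comonotone levels and values, Algorithm 1 accepts exactly the realizable trees. For finitely supported $\mu$ and rational data it runs in polynomial time.*

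(ii) *For each rational $\alpha\in(0,1)$ there is a law $\mu$ with four atoms for which realizability with arbitrary $w_i$ is NP-hard, even if $a_i=\alpha$ and $r_i=0$ for all $i$.*

*Proof.* (i) Suppose that the algorithm accepts. Delete the disjoint intervals $I_i=(u_i,u_i+b_i]$ from $(0,1]$ and close the gaps. Then (11) becomes (3), with weights $a_i/n$ and means $r_i$. In the original coordinates, Lemma 2 provides sets $B_i\subset(0,u_i]$ of measure $a_i/n$ on which $G$ has mean at least $r_i$.

Let $\nu_i$ be the image under $G$ of the uniform law on $B_i\cup I_i$. Then $\mathrm{AV@R}_{a_i}(\nu_i)\ge r_i$, and Remark 6 shows that the tree is realizable.

Conversely, let the tree be realizable. Then (6) holds. The measures $\frac1n\frac{\mathrm d\nu_i}{\mathrm d\mu}(G(u))\,\mathrm du$ add up to Lebesgue measure on $(0,1)$. Split the $i$-th one at a point $v_i$ into a lower part of mass $a_i/n$ and an upper part of mass $b_i$. Let $\eta$ be the sum of the upper parts, and put

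$$\bar u_j=\max\{u\le1:\ \eta(0,u]\le b_1+\dots+b_{j-1}\},\qquad j=1,\dots,n+1 .$$

The measure $\eta$ has density at most one and gives mass $b_i$ to $(\bar u_i,\bar u_{i+1}]$. Hence $\bar u_i+b_i\le\bar u_{i+1}$, and

$$\int_{\bar u_i}^{\bar u_i+b_i}(G-k)^+\le\int_{(\bar u_i,\bar u_{i+1}]}(G-k)^+\,\mathrm d\eta .$$

Any $j-1$ upper parts have total mass at most $b_1+\dots+b_{j-1}$. So at least $j$ of the points $v_i$ are at most $\bar u_j$. By Jensen's inequality and comonotonicity, the corresponding lower parts contribute at least $\frac1n\sum_{i\le j}a_i(r_i-k)^+$ to $\int_0^{\bar u_j}(G-k)^+$.

Thus $(\bar u_j)$ satisfies (11). The left-hand side of (11) is nondecreasing in the earlier $u_i$. By induction, $u_j$ exists and $u_j\le\bar u_j$.

For finitely supported $\mu$, convexity shows that (6) and (11) need only be tested at the atoms and for $k\to\pm\infty$. Each $u_j$ is then found from finitely many piecewise linear inequalities. The $u_j$ solve a triangular linear system with coefficients of polynomial size, so their size is polynomial too.

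(ii) For $q\in\{1,2\}$ put

$$\mu_q=\tfrac\alpha2\delta_{-q}+(1-\tfrac\alpha2)\delta_q,\qquad f_q(y)=(q-y)^+-\alpha q,$$

and let $\mu=\frac12(\mu_1+\mu_2)$. Then $\mathrm{AV@R}_\alpha(\mu_q)=0$ and $\int f_q\,\mathrm d\mu_q=0$. Choose $\beta$ with

$$\frac{2-\alpha}{3-2\alpha}<\beta<\frac{3-\alpha}{4-2\alpha}.$$

This is possible because $\alpha<1$, and it implies $\frac12<\beta<1$. Direct evaluation gives $f_1<\beta f_2$ at $\pm1$ and $\beta f_2<f_1$ at $\pm2$. So $f:=\min\{f_1,\beta f_2\}$ satisfies $\int f\,\mathrm d\mu=0$.

Let $\nu$ be carried by $\{\pm1,\pm2\}$, with $\mathrm{AV@R}_\alpha(\nu)=0$. The supremum in (1) is attained at an atom $q$, which must be positive. Hence $\int f_q\,\mathrm d\nu=0$ and $\int f\,\mathrm d\nu\le0$. Equality forces $\nu$ to be carried by $\{\pm q\}$, and then $\nu=\mu_q$.

In any realization, every $\nu_i$ is therefore $\mu_1$ or $\mu_2$. The tree is realizable exactly if some of the $w_i$ add up to $1/2$. This is the NP-complete problem PARTITION [Kar72]. □

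## 9. Summary and Outlook

The attainable distributions of the conditional Average Value-at-Risk are cut out by two conditions. The lower one is an ordinary stop-loss inequality. The upper one accounts for the mass that every scenario has to place above its Value-at-Risk. For constant and comonotone levels, the least amount of it is computed by the iteration (7).

Two questions remain open. For a general joint law of level and value, Theorem 4 is exact, but we have not eliminated the variable $Q$. For several stages and a fixed law of $Y$, we have obtained the sharp maximal inequality, but not a description of all attainable laws of the process.
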